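# The Statistical Rate of Compounding Error in Lipschitz Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the error of a Lipschitz model learned from sampled transitions must grow with the horizon. For deterministic dynamics in dimension $d$, the errors of successive steps add in the $\ell_{2d/(d-1)}$ norm, where the standard bound adds them in $\ell_1$. The smoothest model that fits the data attains this rate, and no learner does better, up to a logarithm. We also derive a U-shaped dependence of the error on the Lipschitz constant allowed to the model. For stochastic dynamics given by a Lipschitz model class, we find the minimax sample complexity of finite-horizon planning up to a logarithm. With non-expansive components it is $n^{(d+1)/2}\varepsilon^{-(d+2)}$ transitions per action and stage, for horizon $n$ and accuracy $\varepsilon$. Dynamics that are only non-expansive in the Wasserstein metric require order $n^{d+1}$ or more.

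## 1 Introduction

A model-based agent predicts far ahead by feeding its model's output back into the model. Asadi, Misra and Littman (2018) bounded the damage this can do. If the one-step Wasserstein error is at most $\Delta$, then the $n$-step error satisfies

$$\delta(n)\le \Delta\sum_{i=0}^{n-1}\bar K^{\,i},\tag{1}$$

where $\bar K$ is the smaller of the Lipschitz constants of the model and the environment. They proposed to constrain the model's Lipschitz constant during training, and found in experiments that an intermediate value works best. They also proposed to represent stochastic dynamics by a *Lipschitz model class*, a state-independent mixture of deterministic Lipschitz maps.

Inequality (1) does not tell us whether either proposal saves data. It does not change with the model's constant once that constant exceeds the environment's. It also holds for every Wasserstein-Lipschitz kernel, whether or not the kernel is such a mixture. And since (1) is attained by some models, it may seem that nothing more can be said.

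We show that models *fitted to data* obey a better law, and that both proposals save a polynomial factor in the horizon. The reason is geometric. Once the true and predicted states have drifted apart, some training state lies almost on the segment between them. The model and the environment agree at that state. Passing through it costs only the length of the detour, and the detour gets shorter as the segment gets longer. A version of this argument survives when the dynamics are random and the noise is never observed.

The table shows the resulting sample sizes for Lipschitz constant 1 and a small fixed accuracy, up to logarithms.

| Dynamics in $[0,1]^d$ | Learner | Samples to predict $n$ steps |
|---|---|---|
| Deterministic | Worst 2-Lipschitz fit | $n^{d}$ |
| Deterministic | Smoothest fit, which is optimal | $n^{(d-1)/2}$ |
| Lipschitz model class | Optimal | $n^{(d+1)/2}$ |
| Wasserstein-Lipschitz kernel | Any | at least $n^{d+1}$ |

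For a general constant $K$, the gain over (1) is a power of $\min\{n,\,1+1/|\log K|\}$. It is therefore largest when perturbations neither die out nor blow up quickly.

## 2 Background

The state space is $\mathcal S=[0,1]^d$ with the Euclidean norm $|\cdot|$, and the action set $\mathcal A$ is finite. We write $s^{(1)}$ for the first coordinate of $s$, $e_1$ for the first unit vector, and $W$ for the 1-Wasserstein metric. The letters $c,C$ denote positive constants that depend only on $d$.

### 2.1 Lipschitz Model Classes

**Definition 1** (Asadi et al., 2018). A *Lipschitz model class* with constant $K$ assigns to each action $a$ a distribution $g(\cdot\mid a)$ over $K$-Lipschitz maps $\mathcal S\to\mathcal S$. The next state is $F(s)$, where $F\sim g(\cdot\mid a)$ is drawn afresh at each step.

We allow arbitrary Borel distributions. This covers, for example, any Lipschitz map followed by additive noise and projection onto $\mathcal S$. The dynamics are *deterministic* if each $g(\cdot\mid a)$ is a point mass.

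Every Lipschitz model class induces a kernel $T$ with

$$W\big(T(\cdot\mid s,a),T(\cdot\mid \tilde s,a)\big)\le K|s-\tilde s|.\tag{2}$$

We call any kernel satisfying (2) *Wasserstein-Lipschitz*. Given a start state and an action sequence, $\delta(n)$ is the Wasserstein distance between the true and predicted laws of the state after $n$ steps.

### 2.2 Data and Notation

A *data set* for an action consists of $N$ independent pairs $(s_i,s_i')$. Here $s_i$ is uniform on $\mathcal S$ and $s_i'$ is a draw of the next state. In a Lipschitz model class $s_i'=F_i(s_i)$, and the map $F_i$ is not observed.

For a failure probability $\beta\in(0,1)$, let $\iota=C_0\log(2N|\mathcal A|/\beta)$, where $C_0$ is a sufficiently large constant depending on $d$. Put

$$q=\frac{2d}{d-1},\qquad u\oplus v=(u^q+v^q)^{1/q}.$$

For $d=1$ we take $q=\infty$ and $u\oplus v=\max\{u,v\}$.

## 3 Samples Between Two States

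The points through which one can travel from $x$ to $y$ along a path of length at most $r$ form the ellipsoid

$$E(x,y,r)=\{s\in\mathbb R^d:\ |x-s|+|s-y|\le r\}.$$

The exponent $q$ comes from its volume.

**Lemma 1.** There is $c_1\in(0,1/(2\sqrt d)]$, depending only on $d$, such that for all $x,y\in\mathcal S$ and $h>0$,
$$\operatorname{vol}\big(\mathcal S\cap E(x,y,|x-y|\oplus h)\big)\ge\min\{1,(c_1h)^d\}.$$

Define $h(k)=c_1^{-1}(2k/N)^{1/d}$.

**Lemma 2.** Given at most $N|\mathcal A|$ data sets, the following holds for all of them with probability at least $1-\beta/2$. For all $x,y\in\mathcal S$, $k\ge\iota$ and $r\ge|x-y|\oplus h(k)$, the set $E(x,y,r)$ contains at least $\min\{k,N\}$ of the states $s_i$. Moreover, ellipsoids cut out at most $(N+1)^{C}$ distinct subsets of any data set.

All lemmas are proved in the appendix.

## 4 The Compounding Error of a Learned Model

We begin with stationary deterministic dynamics and one data set per action. Write

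$$h=h(\iota)=C(\iota/N)^{1/d},\qquad \Gamma_n=\big\|(K,K^2,\dots,K^n)\big\|_q .$$

**Theorem 1.**

(a) On the event of Lemma 2, suppose that the environment and the model are deterministic and $K$-Lipschitz, and that the model predicts every training transition to within $\zeta$. Then for every start state, action sequence and $n$,
$$\delta(n)\le h\,\Gamma_n+\zeta\sum_{i=0}^{n-1}K^i .$$

(b) For all $K>0$, $n$, $N$ and every learner, there is a deterministic $K$-Lipschitz environment with one action in which, with probability at least $1/4$, the prediction from the start state $0$ has
$$\delta(n)\ge c\min\{1,\ N^{-1/d}\,\Gamma_n\}.$$

*Proof.* (a) Let $x$ and $y$ be the true and predicted states at time $t$. Let $f$ and $\hat f$ be the true and learned maps for the next action. By Lemma 2, that action has a training state $s_i\in E(x,y,|x-y|\oplus h)$. Hence

$$|f(x)-\hat f(y)|\le K|x-s_i|+\zeta+K|s_i-y|\le K\big(|x-y|\oplus h\big)+\zeta .$$

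The claim follows by induction from $\delta(0)=0$, using $(u+v)\oplus h\le(u\oplus h)+v$ and $K(h\Gamma_t\oplus h)=h\Gamma_{t+1}$.

(b) Let $m=\min\{n,\lceil1/|\log K|\rceil\}$, with $m=n$ if $K=1$. For $\tau>0$ put $r=m\tau$, and define two $K$-Lipschitz maps:

$$f_0(s)=\min\{1,K|s|\}\,e_1,\qquad f_1(s)=\min\big\{1,\ K\max\{|s|,\ r+\tau-|s-re_1|\}\big\}\,e_1 .$$

They agree outside $E(0,re_1,r+\tau)$. This ellipsoid has one axis of length $(m+1)\tau$ and $d-1$ axes of length $\sqrt{2m+1}\,\tau$. Choose $\tau=cN^{-1/d}m^{-(d+1)/(2d)}$ so that its volume is at most $1/(2N)$. With probability at least $1/2$ it contains no training state, and then the two maps produce the same data.

The orbit of $0$ under $f_0$ stays at $0$. Write its orbit under $f_1$ as $u_te_1$. Then $u_{t+1}=\min\{1,K(u_t+\tau)\}$ whenever $u_t\le r$, and $u_{t+1}\ge\min\{1,Ku_t\}$ always.

- If $K\le1$, then $u_t\le\tau\sum_{i=1}^tK^i\le r$ for all $t\le n$. So $u_n=\min\{1,\tau\sum_{i=1}^nK^i\}\ge\min\{1,Km\tau/e\}$.
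- If $K>1$, then $u_m\ge\min\{1,Km\tau\}$, whether or not the orbit passes $r$ before time $m$. So $u_n\ge\min\{1,K^nm\tau/e\}$.

Both cases use $(m-1)|\log K|\le1$. Now $m\tau=cN^{-1/d}m^{1/q}$, and summing a geometric series gives $\Gamma_n\le\max\{K,K^n\}(2m)^{1/q}$. Thus $u_n\ge c\min\{1,N^{-1/d}\Gamma_n\}$. Any prediction is at Wasserstein distance at least $u_n/2$ from one of the two true outcomes, which proves (b). ∎

For a model that fits the data exactly, the one-step error is at most $Kh$, and (1) gives $h\|(K,\dots,K^n)\|_1$. Theorem 1 replaces this $\ell_1$ norm by the $\ell_q$ norm. At $K=1$ the error grows like $n^{(d-1)/(2d)}$. It grows like $n^{1/4}$ in the plane and does not grow at all on the line. The example showing that (1) is tight has a residual $\Delta$ on every training transition, so it is accounted for by the $\zeta$ term.

The optimal learner needs no tuning. By Kirszbraun's theorem, the data extend to a map on $\mathcal S$ with the smallest Lipschitz constant compatible with them, and projection keeps its values in $\mathcal S$. That constant is at most $K$, so (a) applies for all $K$ and $n$ at once.

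The Euclidean norm matters. If it is replaced by the $\ell_1$ norm, the two maps in (b) agree outside a set of volume at most $Cm\tau^d$. At $K=1$ the same proof then gives the larger lower bound $c\min\{1,N^{-1/d}n^{(d-1)/d}\}$.

Geometric sums like (1) appear in Venkatraman et al. (2015) and Fonteneau et al. (2013), and remain in use for world models (Fang et al., 2026; Li et al., 2026). Identification under a Lipschitz constraint was studied by Milanese and Novara (2004). Somalwar et al. (2026) compare the statistical efficiency of single-step and multi-step predictors. The closest mechanism we know is in numerical analysis, where averaging over a round neighborhood gives square-root growth and half-order convergence of monotone schemes (Crandall and Lions, 1984; Delarue and Lagoutière, 2011). We reach the optimal exponent by using long, thin neighborhoods. The same parabolic scaling governs the approximation of convex bodies (Dudley, 1974).

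## 5 On the Choice of Lipschitz Constant

We next fix a non-expansive environment and vary the constant $\kappa$ allowed to the model.

**Theorem 2.** Consider deterministic 1-Lipschitz environments and deterministic $\kappa$-Lipschitz models. For $\kappa\in[1,2]$, put $\eta=\max\{\kappa-1,1/n\}$.

(a) If $\kappa\in[1,2]$, then on the event of Lemma 2 every model that fits the data exactly has
$$\delta(n)\le4h\,n\,\eta^{(d+1)/(2d)}.$$

(b) If $\kappa\in[1,2]$, there are an environment and a model that fits its data exactly with probability at least $1/2$, such that from the start state $0$,
$$\delta(n)\ge c\min\{1,\ N^{-1/d}\,n\,\eta^{(d+1)/(2d)}\}.$$

(c) If $\kappa<1$ and the environment is the identity, every model has $\delta(n)\ge(1-\kappa^n)/2$ from some start state.

*Proof.* (a) Put $\ell=h\eta^{-1/q}$, so that $\ell\oplus h\le(1+\eta)\ell$. Given the true state $x$ and the predicted state $y$, let $x'$ be the point of the segment $[x,y]$ at distance $\min\{|x-y|,\ell\}$ from $y$. Choose a training state $s_i\in E(x',y,\ell\oplus h)$. Then

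$$|f(x)-\hat f(y)|\le|x-s_i|+(1+\eta)|s_i-y|\le|x-x'|+(1+\eta)^2\ell\le\max\{|x-y|,\ell\}+3\eta\ell .$$

Hence $\delta(n)\le\ell+3n\eta\ell\le4n\eta\ell$, which is the stated bound.

(b) If $\eta=1/n$, use the pair of maps from Theorem 1(b) with $K=1$. Otherwise $\eta=\kappa-1$. Write $s=(u,z)$ with $u=s^{(1)}$, and put $\|s\|_*=\frac12\sqrt{\eta^2u^2+\eta|z|^2}$. Define

$$f(s)=\min\{1,u+\tau\}\,e_1,\qquad\hat f(s)=\min\big\{1,\ u+\min\{\tau,\|s\|_*\}\big\}\,e_1 .$$

The squared Lipschitz constant of $\hat f$ is at most $(1+\eta/2)^2+\eta/4\le\kappa^2$. The maps agree outside $\{\|s\|_*<\tau\}$, which has volume at most $1/(2N)$ for $\tau=cN^{-1/d}\eta^{(d+1)/(2d)}$. The model stays at $0$, while the environment moves to $\min\{1,n\tau\}e_1$.

(c) The predictions from $0$ and $e_1$ are at most $\kappa^n$ apart, and the true states are at distance 1. ∎

The worst-case error is thus U-shaped in $\kappa$. Too small a constant causes a bias that no amount of data removes. Any fixed excess allows linear compounding. The optimal rate holds in a window of width of order $1/n$ above the true constant. This agrees qualitatively with the experiments of Asadi et al. (2018).

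## 6 Planning with Stochastic Lipschitz Models

We now consider a horizon of $n$ stages. At stage $t\in\{0,\dots,n-1\}$ the dynamics are a Lipschitz model class $g_t$ with a known constant $K\ge1$. There is one data set for each stage and action.

The rewards $R_0,\dots,R_n:\mathcal S\to[0,\infty)$ are known and satisfy

$$\sum_t\|R_t\|_\infty\le1,\qquad\sum_t\operatorname{Lip}(R_t)\le1 .$$

This normalization covers terminal, average and truncated discounted rewards. We write $V_t^\pi$ for the value of a policy $\pi$ at stage $t$, and $V_t^*$ for the optimal value.

A transition $(s_i,s_i')$ carries information about every state $y$: under the same noise, $y$ would have moved into the ball of radius $K|y-s_i|$ around $s_i'$. Algorithm 1 takes the worst value in this ball and combines these values over the most favorable ellipsoid of samples. To combine them it uses the mellowmax operator (Asadi and Littman, 2017) with a negative parameter:

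$$\operatorname{mm}_{-\varepsilon}(z_i:i\in I)=-\frac1\varepsilon\log\Big(\frac1{|I|}\sum_{i\in I}e^{-\varepsilon z_i}\Big).$$

This operator is monotone and commutes with adding a constant. Set

$$p=\frac{2d}{d+1},\qquad\Lambda_n=\sum_{i=1}^nK^{pi},\qquad k_t=\frac{80\,\iota\,\Lambda_n}{\varepsilon^2K^{p(n-t)}} .$$

> **Algorithm 1.** Set $\hat V_n=R_n$. For $t=n-1,\dots,0$:
>
> 1. For each action $a$ and each sample $i$ in the data set of $(t,a)$, let
> $$z_i(y)=\min\{\hat V_{t+1}(s):\ s\in\mathcal S,\ |s-s_i'|\le K|y-s_i|\}.$$
> 2. Let $\hat Q_t(y,a)=\max_I\operatorname{mm}_{-\varepsilon}(z_i(y):i\in I)$. The maximum is over the sets $I=\{i:s_i\in E\}$ with $E$ an ellipsoid and $|I|\ge k_t$.
> 3. Let $\hat\pi_t(y)$ be the first action maximizing $\hat Q_t(y,\cdot)$, and let $\hat V_t(y)=R_t(y)+\hat Q_t(y,\hat\pi_t(y))$.

The analysis needs one concentration lemma. For a random variable $Z$, let $M(Z)=-\frac1{2\varepsilon}\log\mathbb Ee^{-2\varepsilon Z}$.

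**Lemma 3.** Let $Z,Z_1,\dots,Z_k$ be i.i.d. in $[0,1]$, with $0<\varepsilon\le1/2$ and $k\ge8\iota$. Each of the following two inequalities holds with probability at least $1-e^{-\iota}$:
$$M(Z)-\frac{2\iota}{\varepsilon k}\ \le\ \operatorname{mm}_{-\varepsilon}(Z_1,\dots,Z_k)\ \le\ \mathbb EZ+\frac{8\iota}{\varepsilon k}.$$

**Theorem 3.** Let $K\ge1$, $0<\varepsilon\le1/2$ and
$$N\ge C\,\iota\,\Lambda_n^{(d+1)/2}\,\varepsilon^{-(d+2)}.$$
If the data sets are independent, then with probability at least $1-\beta$,
$$\|\hat V_0-V_0^*\|_\infty\le\varepsilon\qquad\text{and}\qquad\|V_0^{\hat\pi}-V_0^*\|_\infty\le\varepsilon .$$
The first bound also holds when stages with the same dynamics share their data.

*Proof.* The hypothesis implies that $n$, $K^n$ and every $k_t$ are at most $N$. Put $b_t=10\iota/(\varepsilon k_t)$, so that $\sum_{t<n}b_t=\varepsilon/8$.

*Step 1: a comparison function.* Define $U_n=R_n$ and

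$$U_t(x)=R_t(x)+\max_aM\big(U_{t+1}(F(x))\big),\qquad F\sim g_t(\cdot\mid a).$$

Let $G\in[0,1]$ be the total reward of an optimal policy started at $x$. The tower property gives $U_0(x)\ge M(G)$, and Hoeffding's lemma gives $M(G)\ge\mathbb EG-\varepsilon/4$. Hence

$$U_0\ge V_0^*-\varepsilon/4.\tag{3}$$

*Step 2: concentration.* By backward induction, $U_t$, $V_t^*$ and $\hat V_t$ take values in $[0,\sum_{j\ge t}\|R_j\|_\infty]$ and have Lipschitz constant at most $K^{n-t}\sum_{j\ge t}\operatorname{Lip}(R_j)$. For $\hat V_t$ we use that $\mathcal S$ is convex, so the minimum of an $L$-Lipschitz function over a ball in $\mathcal S$ is $L$-Lipschitz in the radius.

Let $F_i$ be the unobserved maps behind the data set of $(t,a)$. We claim that with probability at least $1-\beta/2$, for all $t$, $a$, admissible $I$ and $x\in\mathcal S$,

$$\operatorname{mm}_{-\varepsilon}\big(U_{t+1}(F_i(x)):i\in I\big)\ge M\big(U_{t+1}(F(x))\big)-b_t,\tag{4}$$

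$$\operatorname{mm}_{-\varepsilon}\big(V(F_i(x)):i\in I\big)\le\mathbb E\,V(F(x))+b_t.\tag{5}$$

Here (5) is claimed for $V=V_{t+1}^*$, and also for $V=\hat V_{t+1}$ if the data sets are independent.

To see this, condition on the states $s_i$. For $V=\hat V_{t+1}$, condition also on the data of later stages. The sets $I$ and the function are then fixed, and the $F_i$ remain i.i.d. Apply Lemma 3 with a union bound over $t$, $a$, the at most $(N+1)^C$ sets $I$, and an $N^{-2}$-net of states $x$. Both sides of (4) and (5) are $N$-Lipschitz in $x$, so leaving the net costs at most $2/N\le2\iota/(\varepsilon k_t)$. This proves the claim. From now on we work on this event and that of Lemma 2.

*Step 3: the estimate is not too high.* The point $F_i(y)$ lies in the ball that defines $z_i(y)$, so $z_i(y)\le\hat V_{t+1}(F_i(y))$. Backward induction using (5) with $V=V^*_{t+1}$ gives

$$\hat V_0\le V_0^*+\varepsilon/8.\tag{6}$$

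With independent data sets, (5) with $V=\hat V_{t+1}$ gives $\hat Q_t(y,a)\le\mathbb E\hat V_{t+1}(F(y))+b_t$. Taking $a=\hat\pi_t(y)$ and iterating,

$$\hat V_0\le V_0^{\hat\pi}+\varepsilon/8.\tag{7}$$

*Step 4: the estimate is not too low.* Define radii by $\rho_0=0$ and $\rho_{t+1}=K(\rho_t\oplus h(k_t))$. Put

$$\omega_t=\sum_{t\le j<n}b_j+\sum_{t\le j\le n}\operatorname{Lip}(R_j)\rho_j .$$

We show by backward induction that

$$\hat V_t(y)\ge U_t(x)-\omega_t\qquad\text{whenever }|x-y|\le\rho_t.\tag{8}$$

This is clear for $t=n$. For $t<n$, fix such $x,y$ and an action $a$. Let $I$ index the samples in $E(x,y,\rho_{t+1}/K)$. By Lemma 2, $|I|\ge k_t$. If $i\in I$ and $s$ lies in the ball that defines $z_i(y)$, then

$$|s-F_i(x)|\le|s-s_i'|+|F_i(s_i)-F_i(x)|\le K\big(|y-s_i|+|s_i-x|\big)\le\rho_{t+1}.$$

The induction hypothesis therefore gives $z_i(y)\ge U_{t+1}(F_i(x))-\omega_{t+1}$. By (4),

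$$\hat Q_t(y,a)\ge M\big(U_{t+1}(F(x))\big)-b_t-\omega_{t+1}.$$

Maximizing over $a$ and adding the reward proves (8).

*Step 5: the final radius.* Since $1-p/d=p/q$,

$$\rho_n=\big\|\big(K^{n-t}h(k_t)\big)_{t<n}\big\|_q=\frac1{c_1}\Big(\frac{160\,\iota\,\Lambda_n}{\varepsilon^2N}\Big)^{1/d}\Lambda_n^{1/q}=\frac1{c_1}\Big(\frac{160\,\iota\,\Lambda_n^{(d+1)/2}}{\varepsilon^2N}\Big)^{1/d}\le\frac\varepsilon2 .$$

The radii are nondecreasing, so $\omega_0\le5\varepsilon/8$. By (3) and (8), $\hat V_0\ge V_0^*-7\varepsilon/8$. Together with (6) and (7), this proves the theorem. ∎

The sample size in Theorem 3 is optimal in $n$, $K$ and $\varepsilon$ jointly, up to the factor $\iota$.

**Theorem 4.** Let $1\le K\le2$, $n\ge2$, $0<\varepsilon\le c$ and $N\le c\,\Lambda_n^{(d+1)/2}\varepsilon^{-(d+2)}$. For every learner that outputs a policy $\hat\pi=(\hat\pi_t:\mathcal S\to\mathcal A)_t$, there is an instance with two actions on which
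$$\mathbb E\|V_0^{\hat\pi}-V_0^*\|_\infty>\varepsilon .$$
For $K=1$ this holds even if the learner chooses the stages, actions and states of all $2nN$ samples adaptively.

*Proof.* Let $m\ge2$ be as in the proof of Theorem 1(b). Let $\sigma>0$ and $\alpha\le1/512$ be small parameters, fixed at the end. Write $s=(u,z)$ with $u=s^{(1)}$.

*Step 1: an instance with $m$ stages.* Tile $\mathcal S$ by $J$ equal boxes. Their side in the $u$ direction lies in $[8\alpha,16\alpha]$, and their other sides lie in $[8\alpha/\sqrt m,16\alpha/\sqrt m]$. Thus $1/J\le C\alpha^dm^{-(d-1)/2}$. The *core* of a box is the product of the middle halves of its sides.

On each side, take the trapezoid function that is 0 at the ends and 1 on the middle half. Let $\psi_j$ be $\alpha/m$ times the minimum of these $d$ functions on box $j$, and 0 elsewhere. For independent uniform signs $\theta_{tj}$, put $\varphi_t=\sum_j\theta_{tj}\psi_j$. Then, almost everywhere,

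$$|\partial_u\varphi_t|\le\frac1{2m},\qquad|\nabla_z\varphi_t|\le\frac1{2\sqrt m}.$$

Let $\lambda=1-1/m$. At stage $t$, the action $a\in\{-1,1\}$ applies the random map

$$F(u,z)=\Big(\operatorname{clip}_{[0,1]}\big(\tfrac12+\lambda(u-\tfrac12)+a\varphi_t(u,z)+\sigma\xi/\sqrt m\big),\ Z\Big),\tag{9}$$

where $\xi$ is standard normal and $Z$ is an independent uniform point of $[0,1]^{d-1}$. Every such map is 1-Lipschitz, because $(1-\frac1{2m})^2+\frac1{4m}\le1$. The reward is the final value $u_m$. We draw the start state uniformly from $[\frac38,\frac58]\times[0,1]^{d-1}$.

*Step 2: extension to $n$ stages.* Let $\nu=K^{-(n-m)}$, and let $\Pi$ be the projection onto $\mathcal S$. Use the maps $s\mapsto\nu F(\Pi(s/\nu))$ for the first $m$ stages and $s\mapsto\Pi(Ks)$ afterwards. Scale the start state by $\nu$, and let the only reward be $R_n(s)=s^{(1)}$.

This is the same control problem. Since $\varphi_t$ vanishes on the boundary of $\mathcal S$, only samples in $\nu\mathcal S$ carry information about the signs. We use unscaled coordinates below.

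*Step 3: the signs are hard to learn.* Averaged over $(t,j)$, the expected number of stage-$t$ samples in box $j$ is at most $2N\nu^d/J$. When $K=1$ this also holds for adaptive sampling. Flipping $\theta_{tj}$ changes the law of each such sample by at most $2\alpha^2/(\sigma^2m)$ in Kullback–Leibler divergence, and leaves the laws of other samples unchanged.

Let $e_{tj}$ be the resulting total variation distance between the laws of the data, averaged over $\theta$. Let $\bar e$ be its average over $(t,j)$. By the chain rule and the inequalities of Pinsker and Jensen,

$$\bar e^{\,2}\le C\sigma^{-2}N\nu^d\alpha^{d+2}m^{-(d+1)/2}\le C\sigma^{-2}N\alpha^{d+2}\Lambda_n^{-(d+1)/2}.\tag{10}$$

The last step uses $\Lambda_n\le2mK^{pn}$ and $K^m\le2e$. For each fixed $s$ in box $j$, we have $\hat\pi_t(s)\ne\theta_{tj}$ with probability at least $(1-e_{tj})/2$.

*Step 4: mistakes are frequent.* Call stage $t<m$ a *mistake* if the state is in the core of some box $j$ and $\hat\pi_t$ differs from $\theta_{tj}$ there. Let $B$ be the event that $u_t\in[\frac14,\frac34]$ for all $t\le m$. Let $X$ be the fraction of mistakes, multiplied by $\mathbf 1_B$. We view $X$ as a function of the path of states.

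First evaluate $X$ on an independent reference path that follows (9) with $\varphi=0$. Omitting the clipping does not change $X$. Without clipping,

$$u_t-\tfrac12=\lambda^t(u_0-\tfrac12)+\lambda^tD_t,\qquad D_t=\frac\sigma{\sqrt m}\sum_{i=1}^t\lambda^{-i}\xi_i .$$

Since $\lambda^m\ge1/4$, Kolmogorov's inequality gives

$$\Pr(B^c)\le\Pr\big(\max_{t\le m}|D_t|>\tfrac18\big)\le1024\sigma^2.\tag{11}$$

Given the noise, $u_t$ is uniform on an interval of length at least $1/16$, which is at least two box lengths. So each box has probability at most $16/J$, and the union of the cores has probability at least $3^{-d}-\Pr(B^c)$. By Step 3, the reference path has

$$\mathbb EX\ge\tfrac12 3^{-d}-8\bar e-1536\sigma^2 .$$

For any fixed signs and policy, the divergence of the true path from the clipped reference path is at most $\alpha^2/(2\sigma^2)$. Passing to the true path therefore lowers $\mathbb EX$ by at most $\alpha/(2\sigma)$.

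*Step 5: mistakes are costly.* Run the policy $a=\operatorname{sign}\varphi_t(s)$ with the same start and noise as $\hat\pi$, and call its first coordinate $u_t^*$. The map $u\mapsto\lambda u+|\varphi_t(u,z)|$ has slope in $[1-\frac3{2m},1]$. By induction, $0\le u_t^*-u_t\le2\alpha t/m$ on every path, and the same bound holds just before clipping.

On $B$, therefore, neither path is clipped. At each stage the gap is multiplied by at least $1-\frac3{2m}$, and each mistake adds $2\alpha/m$. Since $(1-\frac3{2m})^m\ge\frac1{16}$, we obtain $u_m^*-u_m\ge\alpha X/8$ on every path.

Finally, fix $\sigma$ with $1536\sigma^2\le3^{-d}/12$, and let $\alpha=64\cdot3^d\varepsilon$. If the constant $c$ in the statement is small enough, then $\alpha\le1/512$, and both $\alpha/(2\sigma)$ and, by (10), $8\bar e$ are at most $3^{-d}/12$. Then $\mathbb EX\ge3^{-d}/4$ on the true path. The expected loss is at least $2\varepsilon$ on average over the signs, and hence for some choice of signs. ∎

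For stationary dynamics, a single data set per action is enough for values and predictions. Here $\tilde O$ hides logarithms and constants depending on $d$.

**Corollary 1.** Let the environment be a stationary Lipschitz model class with $K=1$.

(a) For a 1-Lipschitz reward $R:\mathcal S\to[0,1]$ and a discount $\gamma$, the normalized optimal value $(1-\gamma)V^*$ can be estimated uniformly to within $\varepsilon$ from $\tilde O\big((1-\gamma)^{-(d+1)/2}\varepsilon^{-(d+2)}\big)$ transitions per action.

(b) For a given sequence of $n$ actions, $\tilde O\big(n^{(d+1)/2}\varepsilon^{-(2d+2)}\big)$ transitions per action suffice to learn a Lipschitz model class with constant 1 such that $\delta(t)\le\varepsilon$ for all $t\le n$ and all start states.

Both statements hold with probability at least $1-\beta$.

*Proof.* For (a), apply Theorem 3 with shared data, accuracy $\varepsilon/2$, rewards $R_t=(1-\gamma)\gamma^tR$, and $n=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$.

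For (b), take an $\varepsilon/4$-net of the 1-Lipschitz functions $\mathcal S\to[0,\sqrt d]$. It can be chosen with at most $\exp(C\varepsilon^{-d})$ elements (Kolmogorov and Tikhomirov, 1959). Allow only the prescribed action at each stage, and use each net function, divided by $\sqrt d$, as the sole reward at each time $t\le n$. Theorem 3 and a union bound estimate the expectations of all net functions to within $\varepsilon/4$, uniformly in the start state. Output any Lipschitz model class with constant 1 that matches all estimates to within $\varepsilon/4$. The true class is one such choice. Kantorovich–Rubinstein duality then gives $\delta(t)\le\varepsilon$. ∎

Neither horizon exponent can be lowered (see Claim 1 in the appendix). We do not claim that the power of $\varepsilon$ in (b) is optimal.

Earlier analyses of metric MDPs charge a discretization error at every step (Yang et al., 2019; Sinclair et al., 2019; Domingues et al., 2021). They treat online exploration, which we do not. In our normalization at $K=1$, such a charge calls for a mesh of order $\varepsilon/n$, and so for $(n/\varepsilon)^d$ cells before any noise is averaged. Maran et al. (2024) showed that exponential dependence on the horizon is unavoidable for general Lipschitz MDPs. Theorems 3 and 4 give the whole passage from $n^{(d+1)/2}$ to $K^{nd}$.

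Our proof also draws on older ideas. Pessimistic Lipschitz bounds from batch data appear in Fonteneau et al. (2013), and transitions are treated as sampled maps by Ng and Jordan (2000). The recursion for $U_t$ is that of Howard and Matheson (1972). It takes the place of the total-variance argument of Azar et al. (2013).

## 7 Wasserstein Continuity Is Not Enough

Step 4 in the proof of Theorem 3 follows each sampled map separately. The averaged condition (2) does not permit this, and the next result shows that no other argument can recover the rate.

**Theorem 5.** Suppose only that (2) holds with $K=1$, and let $N\le n^{d+1}/8$.

(a) For every learner, some stationary environment with one action has $\delta(n)\ge1/4$ with probability at least $1/4$.

(b) For every learner, some $n$-stage planning problem with two actions has $\mathbb E\|V_0^{\hat\pi}-V_0^*\|_\infty\ge1/5$.

*Proof.* Let $P_0(s)=\min\{1,|s|\}$ and $P_1(s)=\max\{P_0(s),1/n\}$. The kernel $T_j$ moves to $e_1$ with probability $P_j(s)$ and to $0$ otherwise. Both kernels satisfy (2) with $K=1$, and $e_1$ is absorbing for both.

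The functions $P_0$ and $P_1$ differ only inside $[0,1/n]^d$, and there by at most $1/n$. So the laws of one sample are within $n^{-(d+1)}$ in total variation, and the laws of a data set are within $1/8$.

(a) Starting from $0$, the kernel $T_0$ never moves. The kernel $T_1$ reaches $e_1$ within $n$ steps with probability at least $1-1/e$. The two $n$-step laws are more than $1/2$ apart in $W$, and the claim follows.

(b) At each stage, assign $T_0$ and $T_1$ to the two actions in an independent random order. Let the only reward be $R_n(s)=1-s^{(1)}$, so that $V_0^*(0)=1$. At each stage the learner selects $T_1$ at state $0$ with probability at least $3/8$. If it does so at $j$ stages, it loses $1-(1-1/n)^j\ge(1-1/e)j/n$. Its expected loss is at least $\frac38(1-1/e)>\frac15$. ∎

At fixed accuracy, weakening a Lipschitz model class to a Wasserstein-Lipschitz kernel thus at least squares the sample complexity, up to logarithms. Inequality (1) assigns the two the same guarantee.

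## 8 Conclusion

We found the minimax rate at which errors compound for deterministic Lipschitz dynamics, and the minimax sample complexity of finite-horizon planning with Lipschitz model classes, both up to a logarithm. Matching the model's Lipschitz constant to the environment's more than halves the horizon exponent. The mixture structure of a Lipschitz model class at least halves it relative to Wasserstein continuity alone.

Our results count samples rather than computation, assume data spread over the state space, and have constants that depend on the dimension. For stationary stochastic dynamics, the policy guarantee requires splitting the data among the stages, which costs a factor of $n$ that the value and prediction guarantees avoid. Whether that factor can be removed, and how much of the gain survives under online exploration, remain open.

## Appendix

**Claim 1.** Consider stationary Lipschitz model classes with one action and $K=1$. If $n\ge2$ and $N\le cn^{(d+1)/2}$, then every learner has $\delta(n)\ge c$ with probability at least $1/4$ on some instance. If $\gamma\ge1/2$ and $N\le c(1-\gamma)^{-(d+1)/2}$, the same holds for the error in the normalized discounted value.

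*Proof.* Let $m=n$ in the first case and $m=\lceil1/(1-\gamma)\rceil$ in the second. Take $\alpha=1/16$ and $\sigma=1/64$. Let $\psi$ be the bump from the proof of Theorem 4 on the single box $[0,1]\times[0,1/(2\sqrt m)]^{d-1}$. It satisfies the same derivative bounds.

Consider the two stationary environments (9) in which $a\varphi_t$ is replaced by $+\psi$ or by $-\psi$, and $Z$ is fixed at the center of the cross-section of the box. Start at the center of the box, and use the same noise in both.

By monotonicity, $u_t^+\ge u_t^-$ on every path. By (11), with probability at least $3/4$ both paths stay within $\alpha+\frac18$ of $\frac12$ up to time $m$. They then stay in the core, and $u_t^+-u_t^-=2\alpha(1-\lambda^t)$. Hence $\mathbb E[u_t^+-u_t^-]\ge c$ for $m/2\le t\le m$.

In the first case the two $n$-step laws are therefore at distance at least $c$. In the second case the normalized values for the reward $s^{(1)}$ differ by at least $c$, because $\gamma^m\ge1/8$.

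The Kullback–Leibler divergence between the two laws of the data is at most

$$N\,(2\sqrt m)^{-(d-1)}\,\frac{2\alpha^2}{\sigma^2m}\le CNm^{-(d+1)/2}.$$

For small $c$, Pinsker's inequality makes their total variation distance at most $1/2$. Any test between them then errs with probability at least $1/4$ in one of the two environments, and the claim follows. ∎

**Proof of Lemma 1.** Let $D=|x-y|$ and $r=D\oplus h$. If $h\ge2\sqrt d$, the ellipsoid contains $\mathcal S$. So assume $h<2\sqrt d$. It suffices to show that the volume is at least $ch^d$.

For $d=1$, the set $E(x,y,r)$ is an interval of length $r\ge h$ centered in $[0,1]$. Its intersection with $[0,1]$ has length at least $h/2$.

For $d\ge2$, put $w=\sqrt{r^2-D^2}$. The ellipsoid has major semi-axis $r/2$ and minor semi-axes $w/2$. It contains every ball of radius $w/4$ centered on the middle half of the segment $[x,y]$. Indeed, in the norm whose unit ball is the centered ellipsoid, the offset of the center and the radius each contribute at most $1/2$.

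A ball of radius at most $1/2$ centered in $\mathcal S$ has at least a $2^{-d}$ fraction of its volume in $\mathcal S$. If $w\ge2$, one such ball gives volume at least $c$, which is enough. If $w<2$, there are $1+\lfloor D/w\rfloor$ balls of radius $w/4$ with disjoint interiors, so the volume is at least

$$c\,w^{d-1}\max\{w,D\}\ge c\,w^{d-1}r .$$

By convexity of $t\mapsto t^{q/2}$,

$$h^q=r^q-D^q\le\tfrac q2\,r^{q-2}w^2 .$$

Raising this to the power $(d-1)/2$ gives $h^d\le\sqrt e\;r\,w^{d-1}$, as required. ∎

**Proof of Lemma 2.** Ellipsoids are sublevel sets of quadratic polynomials, so their VC dimension is at most $v=\binom{d+2}2$. Sauer's lemma gives the bound $(N+1)^v$ on the number of subsets.

Let $P$ be the uniform measure on $\mathcal S$, and let $P_N$ be the empirical measure of one data set. The relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$\Pr\Big(\exists E:\ P(E)-P_N(E)>\tau\sqrt{P(E)}\Big)\le4(2N+1)^ve^{-N\tau^2/4}.$$

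Take $\tau^2=\iota/(2N)$ and a union bound over the data sets. If $C_0$ is large enough, then with probability at least $1-\beta/2$, every ellipsoid with $P(E)\ge2\iota/N$ has $P_N(E)\ge P(E)/2$.

If $2k<N$, Lemma 1 gives $P(E(x,y,r))\ge2k/N$, so the ellipsoid contains at least $k$ samples. If $2k\ge N$, then $h(k)\ge2\sqrt d$, and the ellipsoid contains all $N$ samples. ∎

**Proof of Lemma 3.** We use $e^x\le1+x+x^2$ for $|x|\le1$, and $\log(1+y)\le y-y^2/4$ for $|y|<1$.

For the upper bound, let $Y=e^{-\varepsilon(Z-\mathbb EZ)}-1$, so that $|Y|<1$. Since $\mathbb E\log(1+Y)=0$, we have $\mathbb E[Y-Y^2/4]\ge0$. Therefore

$$\mathbb Ee^{-Y/4}\le1-\tfrac14\,\mathbb E[Y-Y^2/4]\le1 .$$

By Markov's inequality, the sample mean satisfies $\bar Y\ge-4\iota/k\ge-1/2$ with probability at least $1-e^{-\iota}$. In that case

$$\operatorname{mm}_{-\varepsilon}(Z_1,\dots,Z_k)=\mathbb EZ-\varepsilon^{-1}\log(1+\bar Y)\le\mathbb EZ+\frac{8\iota}{\varepsilon k}.$$

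For the lower bound, let $Y=e^{-\varepsilon(Z-M(Z))}-1$. Again $|Y|<1$, because $M(Z)\in[0,1]$. Since $\mathbb E(1+Y)^2=1$, we have $\mathbb E[Y+Y^2/2]=0$, and so $\mathbb Ee^{Y/2}\le1$. Thus $\bar Y\le2\iota/k$ with probability at least $1-e^{-\iota}$. In that case

$$\operatorname{mm}_{-\varepsilon}(Z_1,\dots,Z_k)=M(Z)-\varepsilon^{-1}\log(1+\bar Y)\ge M(Z)-\frac{2\iota}{\varepsilon k}.\qquad∎$$
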